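# Sharp Limits on the Gain from a Second Parameter in the CRI Method for Complex Symmetric Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-parameter generalised CRI (GCRI) method for $(W+iT)x=b$ is studied for positive semidefinite $W,T$, positive parameters and exact inner solves. The parameters minimising its spectral radius are found, and two lower bounds are proved for residuals in the $(W+T)^{-1}$-norm. For every system and initial guess, $k$ GCRI steps are matched by $\lceil c_*k\rceil$ steps of the parameter-free CRI method, where $c_*=1.2938\ldots$. Moreover, $k$ steps of GCRI-preconditioned GMRES are matched by $2k$ steps of CRI-preconditioned GMRES. Neither count can be lowered for any $k$. For a standard problem of structural dynamics, the factor 2 is attained asymptotically in the worst case over meshes and right-hand sides.

**AMS subject classifications:** 65F08, 65F10

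**Key words:** Complex symmetric system, CRI iteration, optimal parameters, GMRES, lower bound.

## 1. Introduction

Let $W,T\in\mathbb R^{n\times n}$ be symmetric positive semidefinite matrices such that $A=W+iT$ is nonsingular. We are concerned with the system

$$Ax=b,\qquad x,b\in\mathbb C^n. \tag{1.1}$$

Such systems occur, for instance, in frequency-domain structural dynamics and in implicit time stepping [1, 2].

Many solvers reduce (1.1) to a sequence of real positive definite systems. Examples are the method of Axelsson and Kucherov [1], the MHSS and PMHSS methods of Bai et al. [2, 3], and the two-parameter PMHSS method of Dehghan et al. [5]. Wang et al. [11] introduced the combination method of real and imaginary parts (CRI), and Huang and Chen [6] gave its two half-steps independent parameters.

**GCRI Iteration Method.** Choose $\alpha,\beta>0$ and $x^{(0)}\in\mathbb C^n$. For $k=0,1,\ldots$, solve

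$$\begin{aligned}(\alpha T+W)x^{(k+1/2)}&=(\alpha-i)Tx^{(k)}+b,\\ (\beta W+T)x^{(k+1)}&=(\beta+i)Wx^{(k+1/2)}-ib.\end{aligned}\tag{1.2}$$

The method of [11] is the case $\alpha=\beta$. Below, *CRI* means the parameter-free choice $\alpha=\beta=1$, whose spectral radius is at most $1/2$.

Huang and Chen [6] proved a sufficient convergence condition for (1.2). They left the minimisation of the spectral radius open and minimised an upper bound instead. In their structural dynamics experiments, the second parameter lowers the iteration count from 18 to 16 and from 11 to 9. They also suggested using the splitting as a preconditioner.

Later work carried CRI iterations over to matrix equations [9]. As far as we know, the use of a single coefficient matrix in both half-steps, which corresponds to $\alpha\beta=1$, is due to Xiao et al. [12]. We did not have access to that text, and claim no novelty for this subfamily or for optimisation within it. Zhang and Wang [13] optimised a lopsided scheme, formally the case $\beta=0$, for indefinite $T$. We know of no earlier lower bound covering the whole family (1.2), with or without Krylov acceleration.

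Here we determine how much the parameters can achieve. Inner solves are exact, and residuals are measured in the $(W+T)^{-1}$-norm. The Euclidean norm may be used instead if $W$ and $T$ commute.

1. The optimal stationary parameters are explicit and satisfy $\alpha\beta=1$. Changing the parameters from step to step cannot improve the convergence factor (Theorem 3.1).
2. Any $k$ GCRI steps are matched by $\lceil c_*k\rceil$ CRI steps, where $c_*=1.2938\ldots$ is sharp. Up to rounding, tuning therefore saves less than 23% of the iterations (Theorem 3.2).
3. Any $k$ steps of GMRES with a fixed GCRI preconditioner are matched by $2k$ steps with the CRI preconditioner. The factor 2 is sharp for every pair $\alpha\ne\beta$ and drops to 1 for $\alpha=\beta$ (Theorem 4.1).

The third statement is the main result. Like the second, it compares the actual residuals on each individual system. We also show that, for a test problem of [6], the factor 2 is attained asymptotically by *interchanging* the limiting optimal stationary parameters, although the stationary iteration may then diverge.

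We write $\rho(B)$ for the spectral radius of $B$ and $r^{(k)}=b-Ax^{(k)}$ for the residual. The set of complex polynomials $p$ of degree at most $k$ with $p(0)=1$ is denoted by $\Pi_k$.

Section 2 gives a normal form of the method. Sections 3 and 4 treat the iteration and the preconditioner, respectively. Section 5 contains examples, and Section 6 concludes.

## 2. A Normal Form of the GCRI Method

In this section, we reduce the comparison of residuals to scalar inequalities. Eliminating the half-step from (1.2) gives $x^{(k+1)}=\mathcal T(\alpha,\beta)x^{(k)}+\mathcal G(\alpha,\beta)b$, where

$$\begin{aligned}\mathcal T(\alpha,\beta)&=(\alpha-i)(\beta+i)(\beta W+T)^{-1}W(\alpha T+W)^{-1}T,\\ \mathcal G(\alpha,\beta)&=(\beta W+T)^{-1}(\beta W-i\alpha T)(\alpha T+W)^{-1},\end{aligned}$$

and $\mathcal T=I-\mathcal GA$. Since $A$ is nonsingular, $W$ and $T$ have no common nonzero null vector.

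**Lemma 2.1** (cf. Wang et al. [11]). There are a nonsingular $P\in\mathbb R^{n\times n}$ and $\Lambda=\operatorname{diag}(\lambda_1,\ldots,\lambda_n)$, $0\le\lambda_j\le1$, such that $W=P^T\Lambda P$ and $T=P^T(I-\Lambda)P$.

Put $\mu_j=(1-\lambda_j)/\lambda_j\in[0,\infty]$. Substitution gives

$$\mathcal T=P^{-1}\operatorname{diag}\big(\tau_{\alpha,\beta}(\mu_j)\big)P,\qquad I-A\mathcal G=P^T\operatorname{diag}\big(\tau_{\alpha,\beta}(\mu_j)\big)P^{-T},\tag{2.1}$$

where

$$\tau_{\alpha,\beta}(\mu)=\frac{(\alpha-i)(\beta+i)\mu}{(1+\alpha\mu)(\beta+\mu)},\qquad \tau_{\alpha,\beta}(0)=\tau_{\alpha,\beta}(\infty)=0 .$$

A step of (1.2) multiplies the residual by $I-A\mathcal G$.

We call a norm *admissible* if $\|r\|=\|DP^{-T}r\|_2$ for some $P$ as in Lemma 2.1 and some positive diagonal matrix $D$. The choice $D=I$ gives the $(W+T)^{-1}$-norm $(r^H(W+T)^{-1}r)^{1/2}$. If $WT=TW$, a common orthonormal eigenbasis shows that the Euclidean norm is admissible.

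In an admissible norm, $\|P^T\operatorname{diag}(f_j)P^{-T}r\|$ is a nondecreasing function of each $|f_j|$. It therefore suffices to compare scalar multipliers on $[0,\infty]$.

Introduce the variables

$$t=\ln\mu,\qquad u=\frac12\ln\frac\beta\alpha,\qquad \eta=\sinh u,\qquad \sigma=\frac{1+\alpha\beta}{2\sqrt{\alpha\beta}}\ge1 .$$

Dividing the numerator and denominator of $\tau_{\alpha,\beta}$ by $2\mu\sqrt{\alpha\beta}$, we obtain

$$\tau_{\alpha,\beta}(\mu)=\frac{\sigma-i\eta}{\sigma+\cosh(t-u)},\qquad \tau_{1,1}(\mu)=\frac1{1+\cosh t}.\tag{2.2}$$

Thus the method folds the logarithmic spectrum about the point $u$. The same folding underlies Wachspress's construction of ADI parameters [10].

**Remark 2.1.** Formula (2.2) gives the exact convergence region. If every $\mu_j$ is $0$ or $\infty$, then $\mathcal T=0$. Otherwise,

$$\rho(\mathcal T(\alpha,\beta))=\frac{\sqrt{\sigma^2+\eta^2}}{\sigma+\cosh\big(\min_j|\ln\mu_j-u|\big)} .$$

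In particular, (1.2) converges for all systems (1.1) if and only if $\eta^2<1+2\sigma$, that is,

$$(\alpha-\beta)^2<4\sqrt{\alpha\beta}\,\big(1+\sqrt{\alpha\beta}+\alpha\beta\big).$$

Formula (2.2) also shows that $\alpha=1$ is the best choice when $\alpha=\beta$.

## 3. Optimal Convergence of GCRI Method

In this section, step $l$ may use its own positive parameters $(\alpha_l,\beta_l)$. Write $\mu=\tan\theta$, $\alpha=\tan\phi$ and $\beta=\cot\psi$, with all three angles in $(0,\pi/2)$. Then

$$|\tau_{\alpha,\beta}(\mu)|=\frac{\sin\theta\cos\theta}{\cos(\theta-\phi)\cos(\theta-\psi)}.\tag{3.1}$$

We also set

$$F(a,\mu)=|\tau_{a,1/a}(\mu)|=\frac{(1+a^2)\mu}{(1+a\mu)^2},\qquad F(a,0)=F(a,\infty)=0.$$

**Lemma 3.1.** For any $k$ positive pairs $(\alpha_l,\beta_l)$ there is $a>0$ such that

$$\prod_{l=1}^k|\tau_{\alpha_l,\beta_l}(\mu)|\ge F(a,\mu)^k,\qquad 0<\mu<\infty .$$

The inequality is strict unless every pair equals $(a,1/a)$.

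**Proof.** Let $a$ be the tangent of the mean of the $2k$ angles $\phi_l,\psi_l$. Apply Jensen's inequality to the denominators in (3.1), using the strict concavity of $\ln\cos$ on $(-\pi/2,\pi/2)$. $\square$

The optimum turns out to depend only on the two values $\mu_j$ adjacent to 1. Define

$$\mu_-=\max\big(\{\mu_j:\mu_j\le1\}\cup\{0\}\big),\qquad \mu_+=\min\big(\{\mu_j:\mu_j\ge1\}\cup\{\infty\}\big).$$

**Theorem 3.1.** Assume that $0<\mu_j<\infty$ for some $j$. With the conventions $0^{-1/2}=\infty$ and $\infty^{-1/2}=0$, put

$$\alpha_{\rm opt}=\operatorname{median}\big\{\mu_-,\ \mu_+,\ (\mu_-\mu_+)^{-1/2}\big\},\qquad \rho_{\rm opt}=\max_\pm F(\alpha_{\rm opt},\mu_\pm).$$

Then, for every $k\ge1$ and all positive parameters,

$$\rho\big(\mathcal T(\alpha_k,\beta_k)\cdots\mathcal T(\alpha_1,\beta_1)\big)\ge\rho_{\rm opt}^k .$$

Equality holds if and only if every pair equals $(\alpha_{\rm opt},1/\alpha_{\rm opt})$.

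**Proof.** By (2.1) and Lemma 3.1, it is enough to show that $\max_jF(a,\mu_j)$ has the unique minimiser $a=\alpha_{\rm opt}$, with value $\rho_{\rm opt}$. Clearly,

$$\max_jF(a,\mu_j)\ge H(a):=\max_\pm F(a,\mu_\pm).\tag{3.2}$$

For $0<\mu<\infty$, formula (3.1) shows that $F(a,\mu)$ strictly decreases in $a$ for $a<\mu$ and strictly increases for $a>\mu$.

*Case 1.* Suppose that $\mu_-=0$, or $\mu_+=\infty$, or $\mu_-=\mu_+=1$. Then $\{\mu_-,\mu_+\}$ contains exactly one finite positive number. This number is $\alpha_{\rm opt}$, and it is the unique minimiser of $H$. Its reciprocal lies in $[\mu_-,\mu_+]$.

*Case 2.* Suppose that $0<\mu_-<\mu_+<\infty$, and put $a_0=(\mu_-\mu_+)^{-1/2}$. Since

$$\frac{1+a^2}{F(a,\mu)}=\frac1\mu+2a+a^2\mu,$$

we have $H(a)=F(a,\mu_+)$ for $a\le a_0$ and $H(a)=F(a,\mu_-)$ for $a\ge a_0$. Hence the unique minimiser of $H$ is the point of $[\mu_-,\mu_+]$ nearest to $a_0$, which is $\alpha_{\rm opt}$. This point lies between $1$ and $a_0$. Its reciprocal therefore lies between $1$ and $\sqrt{\mu_-\mu_+}$, and so belongs to $[\mu_-,\mu_+]$.

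As a function of $\mu$, $F(a,\mu)$ increases up to $\mu=1/a$ and decreases afterwards. In both cases $1/\alpha_{\rm opt}\in[\mu_-,\mu_+]$, and no $\mu_j$ lies in the interior of this interval. Thus (3.2) is an equality at $a=\alpha_{\rm opt}$. $\square$

We next bound the gain over CRI. The function $c^c/(c-1)^{c-1}$ increases from 1 to 4 on $(1,2)$, so the equation

$$c^c=2(c-1)^{c-1}$$

has exactly one root $c_*=1.2938\ldots$ in this interval.

**Theorem 3.2.** Let $r^{(k)}$ be the residual after $k\ge1$ GCRI steps with arbitrary positive parameters. Let $\hat r^{(m)}$ be the residual after $m$ CRI steps from the same initial guess. In every admissible norm,

$$\|\hat r^{(m)}\|\le\|r^{(k)}\|\qquad\text{whenever } m\ge c_*k .$$

There are a system and a fixed parameter pair for which this inequality fails whenever $m<c_*k$ and $r^{(0)}\ne0$.

**Proof.** Put $y=\cosh t$. The arithmetic–geometric mean inequality with weights $1/c_*$ and $1-1/c_*$ gives

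$$(1+y)^{c_*}\ge\frac{c_*^{c_*}}{(c_*-1)^{c_*-1}}\,y=2y,$$

with equality at $y=1/(c_*-1)>1$. By (3.1) and (2.2),

$$|\tau_{\alpha,\beta}(\mu)|\ge\sin\theta\cos\theta=\frac1{2y}\ge\tau_{1,1}(\mu)^{c_*}.\tag{3.3}$$

Both ends vanish at $\mu=0,\infty$. Multiplying (3.3) over the $k$ steps and using $0\le\tau_{1,1}\le1/2$ proves the first claim.

Let $\mu_*\approx6.66$ satisfy $\cosh\ln\mu_*=1/(c_*-1)$. For $W=I$, $T=\mu_*I$ and $(\alpha,\beta)=(\mu_*,1/\mu_*)$, both inequalities in (3.3) are equalities. This proves the second claim. $\square$

**Remark 3.1.** If any other fixed pair replaces $(1,1)$ as the reference method, a strictly larger constant is needed. Indeed, Theorem 3.1 for the spectrum $\{1/\mu_*,\mu_*\}$ shows that such a pair has $|\tau|>\tau_{1,1}(\mu_*)$ at one of these two points. For either point alone, the best attainable factor is $\tau_{1,1}(\mu_*)^{c_*}$.

## 4. Convergence of GCRI-Preconditioned GMRES Method

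In this section, $\mathcal G(\alpha,\beta)$ is applied as a right preconditioner in GMRES [8]. The residual norm after $k$ steps is

$$R_k(\alpha,\beta)=\min_{p\in\Pi_k}\big\|p\big(A\mathcal G(\alpha,\beta)\big)r^{(0)}\big\| .$$

The eigenvalues of $A\mathcal G$ are $z_{\alpha,\beta}(\mu_j)$, where

$$z_{\alpha,\beta}(\mu)=1-\tau_{\alpha,\beta}(\mu)=\frac{\cosh(t-u)+i\eta}{\cosh(t-u)+\sigma}\ne0 .\tag{4.1}$$

The two preconditioners fold the spectrum about different points, so in general neither preconditioned matrix is a function of the other. Nevertheless, each linear factor of a GCRI residual polynomial can be replaced by a quadratic CRI factor that is nowhere larger in modulus.

**Lemma 4.1.** For all $\alpha,\beta>0$ and $\omega\in\mathbb C$ there is a real polynomial $q\in\Pi_2$ such that

$$|q(z_{1,1}(\mu))|\le|1-\omega z_{\alpha,\beta}(\mu)|,\qquad 0\le\mu\le\infty .\tag{4.2}$$

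If $\alpha=\beta$, one can take $q\in\Pi_1$.

**Proof.** By continuity, it suffices to consider finite $t$. Write

$$y=\cosh t,\qquad z=z_{1,1}(\mu)=\frac y{1+y}\in\Big[\frac12,1\Big),\qquad f=1-\omega z_{\alpha,\beta}(\mu).$$

If $u=0$, put $a=(\operatorname{Re}\omega-1)/\sigma$. Since $\sigma\ge1$,

$$|f|\ge|\operatorname{Re}f|=\frac{|1-ay|}{1+y/\sigma}\ge\frac{|1-ay|}{1+y}=|1-(1+a)z|,$$

which proves the last assertion.

The substitution $(t,u,\omega)\mapsto(-t,-u,\bar\omega)$ preserves $z$ and $|f|$, so we may now assume that $u>0$. Set

$$U=\cosh u,\qquad v=1/U,\qquad \xi=\cosh(t-u),\qquad \xi'=\cosh(t+u).$$

The addition formulas give

$$\xi+\xi'=2Uy,\qquad \xi\xi'=y^2+\eta^2,\qquad U^2=1+\eta^2.\tag{4.3}$$

Introduce the angles

$$\vartheta=\arctan(\eta/\xi),\qquad \vartheta_0=\arctan\eta,\qquad \varphi=\arctan(\sigma/\eta).$$

Then $0<\vartheta\le\vartheta_0$ and $\cos\vartheta_0=v$. Moreover,

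$$\cos(\vartheta-\varphi)=\frac{\eta(\xi+\sigma)}{\sqrt{\xi^2+\eta^2}\sqrt{\sigma^2+\eta^2}}>0,\qquad z_{\alpha,\beta}(\mu)=\frac{e^{i\vartheta}\cos\varphi}{\cos(\vartheta-\varphi)}.\tag{4.4}$$

Consequently,

$$2\cos(\vartheta-\varphi)f=e^{-i(\vartheta-\varphi)}\big(1-we^{2i\vartheta}\big),\qquad w=2\omega e^{-i\varphi}\cos\varphi-e^{-2i\varphi}.$$

Write $w=\gamma e^{-2i\zeta_0}$ with $\gamma\ge0$ and $|\zeta_0|\le\pi/2$, and put $\zeta=\min\{|\zeta_0|,\vartheta_0\}$. The numbers $\gamma$ and $\zeta$ do not depend on $t$. For $0\le\vartheta\le\vartheta_0$ we have

$$|\sin(\vartheta-\zeta)|\le|\sin(\vartheta-|\zeta_0|)|\le|\sin(\vartheta-\zeta_0)|.$$

Combining this with the identity

$$|1-\gamma e^{2i\delta}|^2=(1-\gamma)^2+4\gamma\sin^2\delta,\tag{4.5}$$

we obtain

$$|f|\ge\frac{|1-\gamma e^{2i\delta}|}{2\cos(\vartheta-\varphi)},\qquad \delta=\vartheta-\zeta,\quad|\delta|\le\vartheta_0.\tag{4.6}$$

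*Case 1.* If $\gamma\le3/4$, then (4.6) gives $|f|\ge1/8$. The polynomial $q(z)=(1-4z/3)^2$ is at most $1/9$ on $[1/2,1]$, so it satisfies (4.2).

*Case 2.* Let $\gamma>3/4$. Since $\sqrt\gamma>13/16$, identity (4.5) gives $|1-\gamma e^{2i\delta}|\ge\frac{13}8|\sin\delta|$. Taking an imaginary part also gives

$$|1-\gamma e^{2i\delta}|=|e^{-2i\delta}-\gamma|\ge|\sin2\delta|\ge2v|\sin\delta|.$$

Put $\xi_0=\eta\cot\zeta\in[1,\infty]$. If $\xi_0=\infty$, the expressions below are understood as limits. From (4.4) and (4.6),

$$|f|\ge\max\Big\{\frac{13}{16},v\Big\}f_0,\qquad f_0=\frac{|\sin\delta|}{\cos(\vartheta-\varphi)}=\frac{|\xi-\xi_0|}{\sqrt{\xi_0^2+\eta^2}}\cdot\frac{\sqrt{\sigma^2+\eta^2}}{\xi+\sigma}.\tag{4.7}$$

We choose

$$q(z)=(1-z)^2+\frac{z^2-2U\xi_0z(1-z)}{\xi_0^2+\eta^2}\in\Pi_2 .$$

Substituting $z=y/(1+y)$ and using (4.3), we find that

$$q(z)=\frac{(\xi_0-\xi)(\xi_0-\xi')}{(\xi_0^2+\eta^2)(1+y)^2}.$$

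Hence $|q(z)|=Qf_0$, where

$$Q=\frac{|\xi'-\xi_0|}{\sqrt{\xi_0^2+\eta^2}}\cdot\frac{\xi+\sigma}{\sqrt{\sigma^2+\eta^2}}\cdot\frac1{(1+y)^2}.$$

In view of (4.7), it remains to prove that

$$Q\le\max\{13/16,v\}.\tag{4.8}$$

Since $\sigma\ge1$, the second factor of $Q$ is at most $1+\xi/U$. If $\xi'\le\xi_0$, the first factor is at most 1. As $\xi\le2Uy$, it follows that

$$Q\le\frac{1+2y}{(1+y)^2}=1-z^2\le\frac34 .$$

If $\xi'>\xi_0$, the first factor is at most $(\xi'-1)/U$, because $\xi_0\ge1$. By (4.3) and $\xi\ge1$,

$$\begin{aligned}(\xi'-1)(\xi+U)&=y^2+U^2-1+2U^2y-(U+1)\xi-U\\&\le y^2+U^2(1+2y)-2U-2 .\end{aligned}$$

Division by $U^2(1+y)^2$ gives

$$Q\le1-\frac{(1-v^2)y^2+2v(1+v)}{(1+y)^2}.$$

For $v\le1/2$, the right-hand side is at most $1-\frac34z^2\le\frac{13}{16}$. For $v\ge1/2$, the identity

$$(1-v^2)y^2+2v(1+v)=2v(1-v)(1+y)^2+\big((1-v)y-2v\big)^2$$

yields $Q\le1-2v(1-v)\le v$. This establishes (4.8) and the lemma. $\square$

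**Theorem 4.1.** Let $\alpha,\beta>0$ and $k\ge1$, and let GMRES minimise an admissible norm.

(i) For every system (1.1) and every initial residual, $R_{2k}(1,1)\le R_k(\alpha,\beta)$.

(ii) If $\alpha=\beta$, then even $R_k(1,1)\le R_k(\alpha,\beta)$.

(iii) If $\alpha\ne\beta$, there are a system of order $2k$ and an initial residual such that

$$R_k(\alpha,\beta)=0<R_{2k-1}(1,1).$$

**Proof.** Every $p\in\Pi_k$ can be written as $p(z)=\prod_{l=1}^k(1-\omega_lz)$ with $\omega_l\in\mathbb C$. Apply Lemma 4.1 to each factor and multiply the resulting polynomials. This gives $\tilde p\in\Pi_{2k}$, or $\tilde p\in\Pi_k$ if $\alpha=\beta$, such that

$$|\tilde p(z_{1,1}(\mu))|\le|p(z_{\alpha,\beta}(\mu))|,\qquad0\le\mu\le\infty.$$

Statements (i) and (ii) now follow from (2.1).

For (iii), note that $u\neq0$ and choose $0<s_1<\cdots<s_k<|u|$. Let $W=I$, let $T$ be diagonal with the $2k$ entries $e^{u\pm s_l}$, and let $r^{(0)}=(1,\ldots,1)^T$. By (4.1), the diagonal matrix $A\mathcal G(\alpha,\beta)$ has only $k$ distinct eigenvalues, all nonzero. Thus $R_k(\alpha,\beta)=0$.

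The numbers $u\pm s_l$ are distinct and have the same sign, so $A\mathcal G(1,1)$ has $2k$ distinct eigenvalues. No polynomial in $\Pi_{2k-1}$ vanishes at all of them. $\square$

**Remark 4.1.** The proof of (i) allows a different parameter pair in each linear factor. The bound therefore also covers relaxed GCRI steps with arbitrary complex weights, and restarted GMRES with new parameters in every cycle. In each case, $k$ is the total number of steps and the comparison is with unrestarted CRI-preconditioned GMRES.

**Remark 4.2.** For noncommuting $W$ and $T$, the inequalities of Theorems 3.2 and 4.1(i) hold in the Euclidean norm if CRI is given

$$\ell=\Big\lceil\tfrac12\log_2\operatorname{cond}_2(W+T)\Big\rceil$$

additional steps, a number independent of $k$. Passing to the $(W+T)^{-1}$-norm and back costs at most the factor $\operatorname{cond}_2(W+T)^{1/2}$. The extra multiplier $\tau_{1,1}^{\ell}\le2^{-\ell}$ compensates for it.

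## 5. Examples

In this section, all values are obtained from closed formulas. Let $\mu_{\min}$ and $\mu_{\max}$ be the smallest and largest $\mu_j$ in $(0,\infty)$. In this notation, the parameters recommended in [6] are $\alpha^*=\mu_{\max}$ and $\beta^*=1/\mu_{\min}$.

**Example 5.1.** Let $W=I$ and $T=\operatorname{diag}(1/s,1,s)$ with $s>1$. Theorem 3.1 gives $\alpha_{\rm opt}=1$ and $\rho_{\rm opt}=1/2$. However, $\alpha^*=\beta^*=s$, and

$$\rho(\mathcal T(\alpha^*,\beta^*))=\frac{1+s^2}{(1+s)^2}\to1\qquad(s\to\infty).$$

So the gain from tuning is bounded, whereas the loss from minimising the upper bound of [6] is unbounded.

**Example 5.2** (cf. [2] and [6, Example 4.1]). Let $K$ be the five-point Dirichlet discretisation of $-\Delta$ on the unit square with mesh size $h=1/(m+1)$. For a damping coefficient $d>0$, take

$$W=K-\pi^2I,\qquad T=10\pi I+dK .$$

These matrices commute, so the Euclidean norm is admissible. The eigenvalues $\kappa_1\le\kappa_2\le\cdots$ of $K$ are the numbers

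$$4h^{-2}\Big(\sin^2\frac{j_1\pi h}2+\sin^2\frac{j_2\pi h}2\Big),\qquad1\le j_1,j_2\le m .\tag{5.1}$$

Each of them is at least $\max\{16,4(j_1^2+j_2^2)\}$. At most $X$ index pairs satisfy $j_1^2+j_2^2\le X$, so $\kappa_j-\pi^2\ge\kappa_j/4\ge j$. Hence

$$\mu_j=d+(10\pi+d\pi^2)s_j,\qquad 0<s_j:=\frac1{\kappa_j-\pi^2}\le\frac1j .\tag{5.2}$$

For $d>1$, Theorem 3.1 gives $\alpha_{\rm opt}=\mu_{\min}$. As $h\to0$, the optimal pair tends to $(d,1/d)$. The GCRI and CRI convergence factors tend to $d/(1+d^2)$ and $2d/(1+d)^2$, respectively. Table 1 lists these limits, with IT denoting the least $k$ such that $\rho^k\le10^{-6}$.

Table 1: Example 5.2. Limiting stationary convergence factors.

| $d$ | $\rho_{\rm opt}$ | IT | $\rho_{\rm CRI}$ | IT | $\ln\rho_{\rm opt}/\ln\rho_{\rm CRI}$ |
|---|---|---|---|---|---|
| 2 | 2/5 | 16 | 4/9 | 18 | 1.130 |
| 5 | 5/26 | 9 | 5/18 | 11 | 1.287 |

The four counts coincide with those reported for the finest meshes in [6, Tables 1 and 2]. For $d=5$, the speed-up is already within 0.6% of the universal limit $c_*$.

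The picture changes for GMRES. For fixed $d,\alpha,\beta$, let $E_k$ be the supremum of $R_k(\alpha,\beta)/\|r^{(0)}\|_2$, in the Euclidean norm, over all meshes and all $r^{(0)}\ne0$.

**Theorem 5.1.** In Example 5.2, put $\nu=2$ if $\beta=d^2\alpha$, and $\nu=1$ otherwise. Then

$$\ln E_k=-(\nu+o(1))\,k\ln k\qquad(k\to\infty).$$

Consequently, the least $k$ with $E_k\le\varepsilon$ is asymptotic to $\dfrac{\ln(1/\varepsilon)}{\nu\ln\ln(1/\varepsilon)}$ as $\varepsilon\to0$.

**Proof.** Below, $c,C,s_0$ denote positive constants depending only on $d,\alpha,\beta$. Put

$$Z(s)=z_{\alpha,\beta}\big(d+(10\pi+d\pi^2)s\big),\qquad 0\le s\le1.$$

By (2.2), $Z=1-(\sigma-i\eta)g$ with $g$ real-valued and analytic. The derivative $g'$ has a simple zero at $s=0$ if $u=\ln d$, and is nonzero there otherwise. Together with (4.1), this gives

$$c\le|Z(s)|\le C,\qquad|Z(s)-Z(0)|\le Cs^\nu\qquad(0\le s\le1),\tag{5.3}$$

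$$|Z(s)-Z(s')|\ge c\,|s^\nu-s'^{\,\nu}|\qquad(0\le s,s'\le s_0).\tag{5.4}$$

The upper bound is the usual superlinear convergence argument (cf. [7]). If $n\le k$, then $R_k=0$. Otherwise, take $p(z)=\prod_{j=1}^k(1-z/Z(s_j))$, which vanishes at the first $k$ eigenvalues. For $l>k\ge j$, relations (5.2) and (5.3) give $|1-Z(s_l)/Z(s_j)|\le Cj^{-\nu}$. Therefore

$$E_k\le C^k(k!)^{-\nu}.$$

For the lower bound, put $N=3k\ln k$. By the prime number theorem for arithmetic progressions [4], the interval $[N,2N]$ contains $(1+o(1))N/(2\ln N)$ primes congruent to 1 modulo 4. For large $k$ we can thus select $k+1$ of them, $N_0<\cdots<N_k$. By Fermat's theorem, each is a sum of two positive squares.

It follows from (5.1) that $K$ has eigenvalues tending to $\pi^2N_0,\ldots,\pi^2N_k$ as $h\to0$. The corresponding values of $s$ tend to $1/(\pi^2(N_j-1))$. By (5.4), for large $k$ and a sufficiently fine mesh, the associated eigenvalues $z_0,\ldots,z_k$ of $A\mathcal G$ satisfy

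$$|z_j-z_l|\ge c\,|j-l|\,N^{-\nu-1}.$$

For any $p\in\Pi_k$, Lagrange interpolation at these points gives

$$1=|p(0)|\le\max_j|p(z_j)|\sum_{j=0}^k\frac{(CN^{\nu+1})^k}{j!\,(k-j)!}=\max_j|p(z_j)|\,\frac{(2CN^{\nu+1})^k}{k!}.$$

Taking for $r^{(0)}$ the sum of the corresponding orthonormal eigenvectors, we obtain

$$E_k\ge\frac{k!}{\sqrt{k+1}\,(2CN^{\nu+1})^k}.$$

Since $\ln N\sim\ln k$ and $\ln k!\sim k\ln k$, the two bounds give the first assertion. The second follows by inversion. $\square$

**Remark 5.1.** Let $d>1$. Both CRI and the limiting optimal stationary pair $(d,1/d)$ have $\nu=1$, so stationary tuning gives GMRES no gain to leading order. The interchanged pair $(1/d,d)$ has $\nu=2$ and attains the largest gain allowed by Theorem 4.1. Since $\alpha\beta=1$, it needs only one Cholesky factorisation.

By Remark 2.1, the spectral radius for the interchanged pair tends to $(d+1/d)/4$ as $h\to0$. For $d=5$ this limit is $1.3$. Thus a GCRI splitting that diverges on fine meshes gives, to leading order, an optimal GCRI preconditioner.

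## 6. Conclusion

For semidefinite $W,T$ and exact inner solves, we have determined the optimal positive parameters of the GCRI iteration and the largest possible gain over CRI in admissible norms. The sharp factor in the number of steps is $1.2938\ldots$ for the iteration and 2 for preconditioned GMRES. The parameters that are best for these two purposes can be entirely different. The bounds do not cover inexact solves or flexible GMRES with parameters changing inside a cycle.

## References

[1] O. Axelsson and A. Kucherov, *Real valued iterative methods for solving complex symmetric linear systems*, Numer. Linear Algebra Appl. **7**, 197–218 (2000).

[2] Z.Z. Bai, M. Benzi and F. Chen, *Modified HSS iteration methods for a class of complex symmetric linear systems*, Computing **87**, 93–111 (2010).

[3] Z.Z. Bai, M. Benzi and F. Chen, *On preconditioned MHSS iteration methods for complex symmetric linear systems*, Numer. Algor. **56**, 297–317 (2011).

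[4] H. Davenport, *Multiplicative Number Theory*, 3rd ed., Springer (2000).

[5] M. Dehghan, M. Dehghani-Madiseh and M. Hajarian, *A generalized preconditioned MHSS method for a class of complex symmetric linear systems*, Math. Model. Anal. **18**, 561–576 (2013).

[6] Y. Huang and G. Chen, *A generalised CRI iteration method for complex symmetric linear systems*, East Asian J. Appl. Math. **9**, 651–664 (2019).

[7] I. Moret, *A note on the superlinear convergence of GMRES*, SIAM J. Numer. Anal. **34**, 513–516 (1997).

[8] Y. Saad and M.H. Schultz, *GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems*, SIAM J. Sci. Stat. Comput. **7**, 856–869 (1986).

[9] A. Shirilord and M. Dehghan, *Combined real and imaginary parts method for solving generalized Lyapunov matrix equation*, Appl. Numer. Math. **181**, 94–109 (2022).

[10] E.L. Wachspress, *Optimum alternating-direction-implicit iteration parameters for a model problem*, J. Soc. Indust. Appl. Math. **10**, 339–350 (1962).

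[11] T. Wang, Q. Zheng and L. Lu, *A new iteration method for a class of complex symmetric linear systems*, J. Comput. Appl. Math. **325**, 188–197 (2017).

[12] X.Y. Xiao, X. Qi and Y.C. Zhao, *Improved CRI iteration methods for a class of complex symmetric linear systems*, Mediterr. J. Math. (2022).

[13] Y. Zhang and Z.Q. Wang, *Lopsided HSS iterative method and preconditioner for a class of complex symmetric linear system*, arXiv:2511.21393 (2025).
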